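# Simple Regret in Game Trees: Optimal Rates for Returning a Good Move

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo tree search is judged by the simple regret of the move it returns. For trees of depth one, which are multi-armed bandits, the minimax rates are known. For deeper trees, existing finite-sample guarantees pay for all $n$ leaves, although noiseless search reads far fewer. For every game tree with leaves at a common depth, we determine the minimax number of samples needed to return an $\varepsilon$-good move with probability $1-\delta$, up to a factor polylogarithmic in $n$. It is the sum of a search cost and a verification cost, both defined by the noiseless game. On alternating trees of fixed degree, the bounds match up to constants. For binary trees, the minimax simple regret is $\Theta(\min\{1,\sqrt{n^\alpha/T}\})$ with $\alpha=0.753\ldots$, and the sample complexity is
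$$\Theta\Big(\varepsilon^{-2}\big(n^{\alpha}\ln^{1-\alpha}(1/\delta)+\sqrt n\,\ln(1/\delta)\big)\Big).$$
A parameter-free algorithm attains this for all $\varepsilon$ and $\delta$ at once, up to a factor $(\ln\ln(1/\delta))^2$. We also find the worst-case convergence rate of UCT. Its error probability can decay as slowly as a power of an iterated logarithm of $T$, which disproves the polynomial rate originally claimed for it.

## 1 Introduction

We study pure exploration in game trees. The learner knows a tree with $n$ leaves. Each internal node is owned by one of two players, Max and Min, and Max owns the root. Leaf $\ell$ gives i.i.d. 1-sub-Gaussian rewards with unknown mean $\mu_\ell\in[0,1]$. The value $V$ of a leaf is its mean. The value of an internal node is the largest or smallest value of its children, according to its owner.

The learner samples one leaf per time step. After at most $T$ steps it returns a *move* $J_T$, that is, a child of the root. Writing $\Delta_j:=V(\text{root})-V(j)$, we measure performance by the *simple regret* and the *$\varepsilon$-error probability*,
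$$\mathrm{SReg}_T:=\mathbb E[\Delta_{J_T}]\qquad\text{and}\qquad\mathbb P(\Delta_{J_T}>\varepsilon).$$
This is the standard model of Monte Carlo tree search (Kocsis and Szepesvári, 2006; Teraoka et al., 2014; Kaufmann and Koolen, 2017).

A tree of depth one is an $n$-armed bandit. There, Zhao et al. (2023) showed that Sequential Halving (SH) bounds the $\varepsilon$-error probability for every $\varepsilon$ without being given $\varepsilon$. They deduced the minimax simple regret $\sqrt{n/T}$, faster rates when many arms are good, and guarantees in the data-poor regime $T\le n$.

For deeper trees, the finite-sample bounds we know of sum over all leaves and give $n\varepsilon^{-2}\ln(1/\delta)$ in the worst case. Yet the central fact about noiseless game search is that most leaves can be pruned. It has not been known how much pruning is possible with noisy leaves, or whether weak samples of many leaves can do better than pruning.

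Our first contribution answers this question. With $L=\lceil\ln(1/\delta)\rceil$, the minimax sample complexity is
$$\frac{S(L)+CL}{\varepsilon^2}\tag{1}$$
up to a factor polylogarithmic in $n$. Here $C$ is the largest number of leaves of a single strategy, and $S(L)$ is the largest total cost of solving $L$ disjoint subgames without noise. On alternating trees of fixed degree, (1) is explicit and tight up to constants. A good move can then be found on every instance with polynomially fewer samples than leaves. We also give a parameter-free version and a faster rate when good moves are plentiful. Section 3 presents these results and Table 1 compares them with earlier ones.

Our second contribution concerns UCT, the best-known tree search algorithm. Kocsis and Szepesvári (2006) stated that its failure probability decays polynomially in $T$, and Shah et al. (2020) pointed out that the proof is incomplete. In Section 4 we show that the statement is false for every choice of exploration constants, and we prove the correct rate.

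**Table 1.** Worst-case sample complexity on the alternating binary tree of depth $D$, where $\alpha=0.753\ldots$ and $L=\lceil\ln(1/\delta)\rceil$. The first two rows omit logarithmic factors, and the last three omit only constants. Direct simulation runs a noiseless solver on accurate leaf estimates and repeats it $O(L)$ times.

| Method | Sample complexity | Data-poor | Parameter-free |
|---|---|---|---|
| Teraoka et al. (2014); Kaufmann and Koolen (2017) | $nL/\varepsilon^2$ | no | no |
| Direct simulation | $n^\alpha L/\varepsilon^2$ | yes | no |
| UCT (Theorem 4) | $\lceil D/2\rceil$-fold exponential in $L$ | – | yes |
| SA (Theorem 1) | $(n^\alpha L^{1-\alpha}+\sqrt nL)/\varepsilon^2$ | yes | no |
| SA (Theorem 2) | $(n^\alpha L^{1-\alpha}+\sqrt nL)\ln^2(2L)/\varepsilon^2$ | yes | yes |
| Lower bound (Theorem 1) | $(n^\alpha L^{1-\alpha}+\sqrt nL)/\varepsilon^2$ | | |

Appendix A discusses related work and the origin of our tools. The remaining appendices contain the proofs.

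## 2 Preliminaries

**Trees.** All leaves have the same depth $D\ge1$ and every internal node has at least two children, so $D\le\log_2n$. Degrees and ownership are otherwise arbitrary. In the tree Uniform$(b,D)$, every internal node has $b$ children and the players alternate.

**Bundles and strategies.** A *bundle* $B$ is a nonempty set of siblings. Its game is the subtree of their parent with the other children deleted, and $V(B)$ is the value of that game. Bundles are *disjoint* if they share no leaf.

A *strategy* of a player keeps one child at each of that player's nodes and all children at the opponent's nodes. We identify it with the set of leaves it reaches. With $\sigma$ ranging over strategies of Max and $\tau$ over those of Min,
$$V(B)=\max_\sigma\min_{\ell\in\sigma}\mu_\ell=\min_\tau\max_{\ell\in\tau}\mu_\ell .\tag{2}$$
Let $C$ be the largest size of a strategy of either player in the whole tree.

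**Noiseless complexity.** For a Boolean function $f$, let $R(f)$ be the least $q$ such that a randomized algorithm reading at most $q$ variables computes $f$ with probability at least $2/3$ on every input. When the leaves take values in $\{0,1\}$, $V(B)$ is a Boolean function, and $R(B)$ denotes its complexity. We write $R(v)$ for $R(\{v\})$ and $R$ for the complexity of the whole tree. Passing to a subgame cannot increase this complexity, because a subgame is obtained by fixing variables. Define
$$S(L):=\max\Big\{\sum_{i=1}^kR(B_i):\ k\le L,\ B_1,\dots,B_k\text{ disjoint bundles}\Big\},\qquad H(L):=S(L)+CL .$$
Then $S(1)=R$, and $H(iL)\le iH(L)$ for integers $i\ge1$.

**Sample complexity.** $N(\varepsilon,\delta)$ is the least $T$ such that some algorithm using at most $T$ samples has $\varepsilon$-error probability at most $\delta$ on every instance on the given tree.

**Notations.** We write "const" for a universal positive constant that may change from line to line, and $\mathrm{const}_b$ or $\Theta_b$ when it may depend on $b$.

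## 3 The Sample Complexity of Returning a Good Move

**Theorem 1.** *For every game tree, $\varepsilon\in(0,1/12]$ and $\delta\in(0,1/16]$, with $L=\lceil\ln(1/\delta)\rceil$,*
$$\mathrm{const}\cdot\frac{H(L)}{\varepsilon^2}\ \le\ N(\varepsilon,\delta)\ \le\ \kappa\,\frac{H(L)}{\varepsilon^2}.$$
*Here $\kappa=\mathrm{const}\cdot\ln^9(2n)$ in general, and $\kappa=\mathrm{const}_b$ on Uniform$(b,D)$.*

The upper bound is proved in Appendix C and the lower bound in Appendix D. We have not optimized the exponent 9. On uniform trees the algorithm is explicit. On general trees it calls optimal noiseless algorithms as subroutines.

For a bandit, $H(L)=\Theta(nL)$, the familiar rate. For the depth-two max–min tree with $\sqrt n$ moves and $\sqrt n$ replies, $H(L)=\Theta(n+\sqrt nL)$. So already at depth two, the optimal error exponent exceeds that of the leaf-by-leaf bounds by a factor $\sqrt n$, up to logarithms.

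**Uniform trees.** Let
$$\lambda:=\frac{b-1+\sqrt{b^2+14b+1}}{4},\qquad\alpha:=\log_b\lambda\in(1/2,1).$$
The number $\lambda$ is the growth rate of randomized alpha-beta search (Snir, 1985; Saks and Wigderson, 1986).

**Corollary 1.** *On Uniform$(b,D)$, for $\varepsilon$ and $\delta$ as in Theorem 1,*
$$N(\varepsilon,\delta)=\Theta_b\left(\frac{n^\alpha\ln^{1-\alpha}(1/\delta)+\sqrt n\,\ln(1/\delta)}{\varepsilon^2}\right).$$

The proof is in Appendix B.2. Equivalently, once $T\varepsilon^2\ge\mathrm{const}_b\cdot n^\alpha$, the minimax $\varepsilon$-error probability is
$$\exp\left(-\Theta_b\left(\min\Big\{\Big(\frac{T\varepsilon^2}{n^\alpha}\Big)^{1/(1-\alpha)},\ \frac{T\varepsilon^2}{\sqrt n}\Big\}\right)\right).$$
For $b=2$ we have $1/(1-\alpha)\approx4.06$. Unlike in bandits, the sample complexity is not of the form $A+B\ln(1/\delta)$.

**Lower bounds.** The noiseless lower bound does not transfer automatically. A learner may spread a few samples over many leaves, and for some partial Boolean functions this is much cheaper than reading any variable reliably (Ben-David and Blais, 2020). We prevent this by encoding each bit in two sibling leaves whose average does not depend on the bit. A sample then reveals the bit with probability $O(\varepsilon^2)$ and otherwise reveals nothing. An adversary argument over about $L$ subgames gives the term $S(L)$.

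### 3.1 Solve and Audit

By (2), a pair of optimal strategies certifies the value of a game. Finding the pair is expensive. Checking a strategy is a bandit problem with at most $C$ arms, because we only need to find its worst leaf.

Solve and Audit (SA) cuts the game into roughly $L$ bundles and solves each with constant confidence. It then checks the resulting strategies roughly $L$ times with SH. When a check fails, it solves just one bundle again. The subroutine Solve$(B,x)$ returns a *report* $(v,\sigma,\tau)$. We call the report *accurate* if $\mu_\ell\ge v-x$ on $\sigma$ and $\mu_\ell\le v+x$ on $\tau$.

> **Algorithm 1: Solve and Audit (SA)**
>
> **Input:** a set $G$ of moves, accuracy $x\in(0,1]$, integers $L$ and $k$.
>
> **Initialize:** partition the leaves of $G$ into bundles $B_1,\dots,B_P$ (Appendix C.2). Set $M=\max\{P,L\}$, and set $(v_j,\sigma_j,\tau_j)=\text{Solve}(B_j,x)$ for each $j$.
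>
> **For** $M$ rounds:
> 1. Replace each $B_j$ by a leaf of value $v_j$. Compute the value $v$ and optimal strategies of this smaller game. Extend them by the $\sigma_j$ and $\tau_j$ to strategies $\sigma$ and $\tau$ in $G$.
> 2. Draw $k$ leaves of $\sigma$ uniformly with replacement. Use SH to select the lowest, and estimate its mean with fresh samples, both to accuracy $x$. Reject the leaf if the estimate is below $v-2x$.
> 3. Do the same for $\tau$, selecting the highest leaf and rejecting it above $v+2x$.
> 4. If a leaf was rejected, choose one such leaf and replace the report of its bundle by a new call to Solve. Otherwise record $v$.
>
> **Output:** a median of the recorded values, or $1/2$ if there are none.

A *witness* is a leaf of a Max strategy in $G$ with mean at most $V(G)$, or a leaf of a Min strategy with mean at least $V(G)$. Let $p(G)$ be the smallest fraction of witnesses in any strategy. By (2), $p(G)\ge1/C$.

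**Proposition 1.** *SA always uses at most $\kappa_0(S(L)+kL)/x^2$ samples, where $\kappa_0=\mathrm{const}\cdot\ln^5(2n)$ in general and $\kappa_0=\mathrm{const}_b$ on Uniform$(b,D)$. If $k\ge9/p(G)$, its output is within $4x$ of $V(G)$ with probability at least $1-e^{-L}$.*

The proof is in Appendix C.2. To return a move, we repeatedly split the remaining moves into two halves, estimate the value of each half by SA, and keep the better half.

### 3.2 Parameter-Free Version of SA

Running SA at all dyadic accuracies gives a uniform $\varepsilon$-error probability bound in the sense of Zhao et al. (2023).

**Theorem 2.** *There is an algorithm whose only inputs are the tree and $T$ such that, with $\kappa$ as in Theorem 1, for every instance, every $\varepsilon>0$ and every integer $L\ge1$,*
$$T\ge\kappa\,\frac{H(L)\ln^2(2L)}{\varepsilon^2}\quad\Longrightarrow\quad\mathbb P(\Delta_{J_T}>\varepsilon)\le e^{-L}.$$

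**Corollary 2.** *The minimax simple regret is at least $\mathrm{const}\cdot\min\{1,\sqrt{R/T}\}$, and the algorithm of Theorem 2 has $\mathrm{SReg}_T\le\mathrm{const}\cdot\sqrt{\kappa R/T}$. On Uniform$(b,D)$, the minimax simple regret is $\Theta_b(\min\{1,\sqrt{n^\alpha/T}\})$.*

The proofs are in Appendix C.4.

### 3.3 Many Good Moves

In a bandit, having $m$ good arms multiplies the error exponent by $m$ (Zhao et al., 2023). In a tree, this gain compounds over every second level. Let $N_m(\varepsilon,\delta)$ be the sample complexity over instances in which every internal node has at least $m$ optimal children.

**Theorem 3.** *On Uniform$(b,D)$, for $1\le m\le b/2$ and $\varepsilon,\delta,L$ as in Theorem 1,*
$$\mathrm{const}_b\cdot\frac{(b/m)^{D/2}L}{\varepsilon^2}\le N_m(\varepsilon,\delta)\le\mathrm{const}_b\cdot\frac{n^\alpha L^{1-\alpha}+(b/m)^{D/2}L}{\varepsilon^2}.$$
*The algorithm is given $T$, $\varepsilon$ and $\delta$, but not $m$.*

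The bounds match for small $\delta$. The proof is in Appendices C.3 and D.3.

## 4 Simple Regret of UCT

In this section rewards lie in $[0,1]$. At each time step, UCT descends from the root to a leaf and adds the observed reward to every node on the path.

Consider a node $v$ with $t$ earlier visits. UCT moves to an unvisited child if there is one. Otherwise, at a Max node it maximizes the index $\bar X_j+c_v\sqrt{\ln(t)/n_j}$, and at a Min node it minimizes $\bar X_j-c_v\sqrt{\ln(t)/n_j}$. Here $n_j$ and $\bar X_j$ are the visit count and average reward of child $j$, and the constants $c_v>0$ are arbitrary. Ties follow a fixed order. UCT returns the most visited move.

Let $\ln_{(0)}T:=T$ and $\ln_{(k+1)}T:=\ln(e+\ln_{(k)}T)$. Let $d$ be the largest number of nodes that one player owns on a root-to-leaf path. Thus $d=\lceil D/2\rceil$ for alternating games and $d=D$ for one-player planning.

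**Theorem 4.** *Fix a game tree.*

*(a) For every instance and all exploration constants, there are $c_1,c_2>0$ such that for all $T$,*
$$\mathbb P(\Delta_{J_T}>0)\le c_1\exp(-c_2\ln_{(d)}T).$$

*(b) There is a Bernoulli instance such that, for all exploration constants, there is $c_3>0$ with*
$$\mathbb P(\Delta_{J_T}>0.1)\ge\exp(-c_3\ln_{(d)}T)\quad\text{for all large }T.$$
*Part (b) also holds if UCT returns the move with the highest average.*

The proof is in Appendix E. On one fixed instance, the simple regret of UCT decays only as a power of $1/\ln T$ when $d=2$, and as a power of $1/\ln\ln T$ when $d=3$. The reason is that a leaf lying behind $d$ apparently bad choices is sampled only $O(\ln_{(d)}T)$ times, and all of those samples may be misleading.

Kocsis and Szepesvári (2006) stated that the probability of choosing a wrong move at the root decays polynomially, and that the root average has bias $O(\ln(T)/T)$. Part (b) refutes both statements on a one-player tree of depth two. Indeed, the most visited move takes a constant fraction of the samples. So the expected fraction of samples spent on bad moves is at least $(\ln T)^{-O(1)}$.

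## 5 Conclusion

Returning a good move requires search and verification, and the two costs scale differently with the confidence level. Separating them determines the minimax $\varepsilon$-error probability and shows that alpha-beta savings survive noise.

Several gaps remain. For general trees our bounds differ by a polylogarithmic factor, and for uniform trees the constants depend on $b$. We do not know whether the factor $\ln^2(2L)$ in Theorem 2 is necessary. Our lower bounds are minimax over classes of instances, and a sharp gap-dependent version of the search term is open.

# Appendix

## A Related Work

**Returning a good arm.** Simple regret was introduced by Bubeck et al. (2009), and SH by Karnin et al. (2013). Katz-Samuels and Jamieson (2020) and Zhao et al. (2023) showed how many good arms reduce the sample complexity. Our audit uses their subsampling idea together with a halving schedule of the kind used by Even-Dar et al. (2006) and Zhao et al. (2023). Balagopalan et al. (2026) convert fixed-confidence guarantees of the form $A+B\ln(1/\delta)$ into fixed-budget ones.

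**Returning a good move.** Teraoka et al. (2014), Garivier et al. (2016), Kaufmann and Koolen (2017) and Huang et al. (2017) give gap-dependent fixed-confidence bounds. Li et al. (2026) give an $\varepsilon$-agnostic fixed-budget bound for max–min trees. These bounds can be smaller than ours when the gaps are large compared with $\varepsilon$. Kaufmann and Koolen noticed that the optimal allocation as $\delta\to0$ uses few leaves, as alpha-beta pruning does. General methods attain the fixed-confidence limit as $\delta\to0$ (Degenne et al., 2019), but that limit does not see the search term.

**Query complexity and noisy computation.** The noiseless complexity of uniform trees is due to Snir (1985), Saks and Wigderson (1986) and Santha (1995). The exponent $1/(1-\alpha)$ appears in the tail bound of Ali Khan and Neininger (2004) for Snir's algorithm. Our proofs borrow the following ideas.

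- Lemma 2 follows the AND-composition argument of Göös et al. (2018).
- The weights in Lemma 3 follow the product method of Nisan et al. (1999).
- Simulators that read a bit only when necessary appear in Gavinsky et al. (2019) and Ben-David et al. (2022).
- Checking a candidate answer cheaply is the approach of Karnin (2016), and repairing noisy decisions goes back to Feige et al. (1994).
- Theorem 2 combines estimates by the method of Lepski (1991).

**UCT.** Coquelin and Munos (2007) and Orseau and Munos (2024) show that UCT can take extremely long to find an optimal leaf in a deep tree. Theorem 4 concerns the rate as $T\to\infty$ on a fixed tree. Shah et al. (2020) traced the gap in the original analysis to the polynomial tails of UCB, and analyzed a different exploration bonus. Our lower bound applies the change of measure of Bubeck et al. (2009) along a path of the tree.

## B Noiseless Games

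### B.1 Combining subgames

**Lemma 1.** *For a nonconstant Boolean function $F$, there are distributions $\nu^z$ on $F^{-1}(z)$, $z\in\{0,1\}$, with the following property. For any algorithm making fewer than $R(F)$ queries, the transcripts under $\nu^0$ and $\nu^1$ have total variation distance at most $1/2$.*

*Proof.* By the minimax theorem, there is a distribution $\nu$ on which every deterministic algorithm with fewer than $R(F)$ queries errs with probability above $1/3$. Constant algorithms show that $\nu(F=z)<2/3$ for both $z$. Let $\nu^z$ be $\nu$ conditioned on $F=z$. A distance above $1/2$ would give a test whose two error probabilities sum to less than $1/2$. Its error under $\nu$ would be below $1/3$, a contradiction. ∎

**Lemma 2.** *Let $v_1,\dots,v_k$ be all the nodes of a given positive depth reached by one strategy in the game of $B$. Then $\sum_iR(v_i)\le\mathrm{const}\cdot R(B)$. In particular, $C\le\mathrm{const}\cdot R$.*

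*Proof.* By symmetry, let the strategy belong to Max. Set all leaves outside the subtrees of the $v_i$ to 0. Then $V(B)$ is the AND of the $V(v_i)$. Take an algorithm for $V(B)$ with error $0.1$ and at most $\mathrm{const}\cdot R(B)$ queries. Draw the subtrees independently from the distributions $\nu_i^1$ of Lemma 1, and let $p_i$ be the probability that subtree $i$ receives at least $R(v_i)$ queries.

Consider the following test on subtree $i$. It samples the other subtrees itself and runs the algorithm, but outputs 0 just before the $R(v_i)$-th query to subtree $i$. It outputs 1 with probability at least $0.9-p_i$ under $\nu_i^1$, and at most $0.1$ under $\nu^0_i$. By Lemma 1, $p_i\ge0.3$. So the algorithm makes at least $0.3\sum_iR(v_i)$ queries in expectation. Taking the $v_i$ to be leaves gives the last claim. ∎

We will fix variables of a read-once AND/OR formula by the following *neutral rule*. Climb from the variable to the first gate that has another free variable below it. Assign 0 if that gate is an OR, and 1 if it is an AND. By induction, every gate with a free variable below it has only neutral values among its fully fixed inputs. So the result is a read-once formula that depends on all remaining variables.

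**Lemma 3.** *Let $g$ be a read-once AND/OR formula containing $k$ variables, and let $F_1,\dots,F_k$ be nonconstant functions of disjoint blocks of variables. Any randomized algorithm for $g(F_1,\dots,F_k)$ with fewer than $\sum_iR(F_i)$ queries errs with probability at least $4^{-k}$ on some input.*

*Proof.* Draw $z\in\{0,1\}^k$ uniformly, and draw block $i$ from $\nu_i^{z_i}$, independently. It suffices to bound the error of a deterministic decision tree that never repeats a query.

For a partial assignment $h$ of block $i$, let $\nu_i^{z_i}(h)$ be the probability of agreeing with $h$. When $|h|<R(F_i)$, define
$$w_i(h):=\min\sum_{h'}\min\{\nu_i^0(h'),\nu_i^1(h')\}.$$
The outer minimum is over decision trees that extend $h$ to fewer than $R(F_i)$ variables in total, and $h'$ ranges over their outcomes. Three properties follow.

- $w_i(\emptyset)\ge1/2$, by Lemma 1.
- $w_i(h)\le\min\{\nu_i^0(h),\nu_i^1(h)\}$.
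- If one more query keeps the size below $R(F_i)$, then $w_i(h)$ is at most the sum of the weights of the two answers.

When block $i$ receives its $R(F_i)$-th query on a path, fix $z_i$ on that path by the neutral rule for $g$. From then on, split the weight of the block between answers in proportion to $\nu_i^{z_i}$. This keeps the weight at most $\nu_i^{z_i}(h)$.

Give each node of the decision tree the product of its $k$ block weights. The root has weight at least $2^{-k}$, and each node weighs no more than its children together. So the outcomes have total weight at least $2^{-k}$.

At each outcome some $z_i$ is still free, because too few queries were made. Hence some completion $z$ makes the output wrong. Under this $z$, the outcome has probability at least its weight. Therefore $\sum_z\mathbb P_z(\text{error})\ge2^{-k}$, and the average over $z$ is at least $4^{-k}$. ∎

### B.2 Proof of Corollary 1

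The number $\lambda$ satisfies $\lambda^2=b+(b-1)\lambda/2$, $b/2\le\lambda<b$ and $\lambda>\sqrt b$. Extend ownership to the leaves by alternation. With Boolean leaves, call a node *won* if its owner wins it and *lost* otherwise. Give it weight $u=\lambda$ if it is won and $u=b$ if it is lost.

Inspect the children of a node in uniformly random order until a lost one appears. Then
$$\mathbb E[\text{total weight of the inspected children}]\le\lambda\cdot u(\text{node}).\tag{3}$$
Indeed, for a lost node the left side equals $b\lambda$. For a won node it is at most $b+(b-1)\lambda/2=\lambda^2$.

We include a proof of the following known result for completeness.

**Lemma 4** (Saks and Wigderson, 1986; Santha, 1995)**.** *A uniform tree of height $h$ has $\lambda^h/6\le R\le6\lambda^h$.*

*Proof.* By (3), recursive inspection reads at most $2\lambda^h$ leaves in expectation. Markov's inequality gives the upper bound.

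For the lower bound, draw the status of the root uniformly. A lost node has only won children, and a won node has exactly one lost child, chosen uniformly. Consider an algorithm that queries nodes of height $j$ at price $\lambda^ju$. We simulate it with queries at height $j+1$. For each parent, draw $K$ uniformly from $\{1,\dots,b\}$. Answer "won" to all queries of its children except the $K$-th. At the $K$-th, query the parent and answer "lost" exactly when the parent is won. The answers have the correct law.

Fix all statuses at height $j+1$ and all randomness except one parent's $K$. Let $q$ be the number of its children that are queried if all answers are "won". The parent is queried with probability $q/b$. If it is lost, the old and new expected costs at this parent both equal $q\lambda^{j+1}$. If it is won, the old expected cost is
$$\frac qb\,\lambda^j\Big[b+\lambda\Big(\frac{q-1}2+b-q\Big)\Big]\ \ge\ \frac qb\,\lambda^{j+2},$$
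and the right side is the new cost. So the expected cost does not increase.

After $h$ steps we have an algorithm that must query the root with probability at least $1/3$. Hence $bR\ge\lambda^{h+1}/3$, and $\lambda\ge b/2$ finishes the proof. ∎

By Lemma 4, a bundle with $n_i$ leaves has complexity at most $6\lambda n_i^\alpha$. Concavity gives $S(L)\le6\lambda n^\alpha L^{1-\alpha}$. For $L\le n$, the subtrees at depth $h=\lfloor\log_bL\rfloor$ give
$$S(L)\ge b^h\lambda^{D-h}/6\ge\mathrm{const}_b\cdot n^\alpha L^{1-\alpha}.$$
For $L>n$ we have $n^\alpha L^{1-\alpha}\le L\le CL$. Since $C=b^{\lceil D/2\rceil}$, we get $H(L)=\Theta_b(n^\alpha L^{1-\alpha}+\sqrt nL)$. The corollary now follows from Theorem 1. ∎

## C Analysis of Solve and Audit

### C.1 Solving a bundle with constant confidence

Given a threshold $\theta$, call a strategy *$y$-valid* if it belongs to Max and all its means are at least $\theta-y$, or it belongs to Min and all its means are at most $\theta+y$.

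**Lemma 5.** *Given $B$, $\theta$ and $x,\eta\in(0,1]$, one can return a strategy in $B$ that is $x$-valid with probability at least $1-\eta$, using at most $Q(B)\ln^2(e/\eta)/x^2$ samples in expectation. One can take:*

*(a) $Q(B)=\mathrm{const}\cdot R(B)\ln^4(2n)$ in general;*

*(b) $Q(B)=\mathrm{const}_b\cdot\lambda^h$ if $B$ is a single node of height $h$ in a uniform tree.*

*Proof of (a).* Whenever a leaf is first needed, sample it $\lceil2x^{-2}\ln(4n/\eta)\rceil$ times, and record whether its empirical mean is at least $\theta$. Think of these samples as drawn in advance for all leaves. With probability at least $1-\eta/2$, every empirical mean is within $x$ of the true mean. On this event, a winning strategy of the resulting Boolean game is $x$-valid.

To find one, first evaluate $B$ to learn the winner, and then build the strategy from the top down. At a node of the loser, keep all children. At a node $v$ of the winner, find a winning child by binary search. This takes at most $\lceil\log_2n\rceil$ evaluations of bundles, each of complexity at most $R(v)$, or at most $R(B)$ at the top node. Use the majority of $\mathrm{const}\cdot\ln(2n/\eta)$ runs for each evaluation, so that all evaluations are correct with probability at least $1-\eta/2$.

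The procedure builds a strategy even if some evaluation is wrong. So Lemma 2 applies at each depth, and at most $\mathrm{const}\cdot R(B)\,D\ln(2n)\ln(2n/\eta)$ leaves are read. Multiplying by the samples per leaf gives the claim.

*Proof of (b).* Set
$$d_h=\frac{x}{4(h+1)^2},\quad y_h=2\sum_{i=0}^hd_i\le x,\quad\eta_h=\frac{\eta}{(4b)^{h+1}},\quad t_h=\Big\lceil\frac2{d_h^2}\ln\frac{4b^h}{\eta_h}\Big\rceil .$$
At a leaf, take $t_0$ samples. Return the leaf as a strategy of Max if its empirical mean is at least $\theta$, and of Min otherwise. At height $h\ge1$, repeat the following attempt with fresh randomness until it passes.

1. Call the procedure on the children in random order, until one returns a strategy of the current node's owner. If one does, that child and its strategy form the candidate. Otherwise the candidate is the union of the opponent's $b$ strategies.
2. Sample every leaf of the candidate $t_h$ times. Pass if the candidate is $(y_{h-1}+d_h)$-valid for the empirical means.

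We show by induction that the output is $y_h$-valid with probability at least $1-\eta_h$. This is clear for $h=0$. In step 2, all empirical means are within $d_h$ except with probability $\eta_h/2$. So an attempt fails to pass with probability
$$\rho_h\le b\eta_{h-1}+\eta_h/2\le2\cdot4^{-h}\le1/2 .$$
It passes without being $y_h$-valid with probability at most $\eta_h/2$. Conditioning on passing completes the induction.

For the cost, give an output weight $u=\lambda$ if it belongs to the node's owner, and $u=b$ otherwise. We show that the expected cost is at most $A_h\lambda^h\,\mathbb E[u(\text{output})]$, starting from $A_0=t_0$. Whether a child is called is independent of that child's own run. So by (3), step 1 has expected cost at most $A_{h-1}\lambda^h\,\mathbb E[u(\text{candidate})]$. Since $b/2\le u\le b$,
$$\mathbb E[u(\text{candidate})]\le\mathbb E[u(\text{output})]+\rho_hb\le(1+2\rho_h)\,\mathbb E[u(\text{output})].$$
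Step 2 costs at most $b^{\lceil h/2\rceil}t_h$. The expected number of attempts is at most $1+2\rho_h$. By Wald's identity we may take
$$A_h=(1+4^{1-h})^2\big(A_{h-1}+b^{\lceil h/2\rceil}t_h\lambda^{-h}\big).$$
Now $\lambda>\sqrt b$ and $t_h\le\mathrm{const}_b\cdot(h+1)^5\ln(e/\eta)/x^2$. Hence $\sup_hA_h\le\mathrm{const}_b\cdot\ln(e/\eta)/x^2$. ∎

**Lemma 6.** *There is a procedure* Solve$(B,x)$ *that uses at most $\mathrm{const}\cdot Q(B)/x^2$ samples and returns an accurate report with probability at least $1-2^{-9}$.*

*Proof.* Maintain an interval $[v^-,v^+]$, a Max strategy with means at least $v^-$, and a Min strategy with means at most $v^+$. Start with $[0,1]$ and arbitrary strategies. Let $J\ge0$ be the least integer with $(3/4)^J\le x$.

At step $j=0,\dots,J-1$ the interval has width $w=(3/4)^j$. Apply Lemma 5 at its midpoint $\theta$, with accuracy $w/4$ and $\eta=2^{-10-(J-j)}$. If a Max strategy is returned, keep it and set $v^-=\theta-w/4$. Otherwise keep the Min strategy and set $v^+=\theta+w/4$. At the end, report $v^-$ and the two strategies.

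The report is accurate except with probability $2^{-10}$. The expected cost is at most
$$\mathrm{const}\cdot Q(B)\sum_{j<J}(J-j)^2(16/9)^j\le\mathrm{const}\cdot Q(B)/x^2 .$$
Abort with an arbitrary report at $2^{10}$ times this bound. By Markov's inequality, this adds at most $2^{-10}$ to the failure probability. ∎

### C.2 Proof of Proposition 1

**The halving schedule.** Given $k$ arms and $t\ge1$, stage $r=0,1,\dots$ of SH samples each surviving arm $\lceil t(3/2)^r\rceil$ times and keeps the better half, rounded up. This takes at most $16kt$ samples.

Let $e_i$ be the estimation errors in a stage, and let $i^*$ be the best arm entering it. If $i^*$ is dropped, every kept arm has an estimate at least as high. So the best surviving mean falls by at most $|e_{i^*}|+\min_{i\text{ kept}}|e_i|$. The minimum is at most twice the average of all the $|e_i|$. The expected total loss is therefore at most $3t^{-1/2}\sum_r(2/3)^{r/2}\le17/\sqrt t$. By Markov's inequality, with $t=\mathrm{const}/x^2$, SH returns an $x$-good arm except with probability $2^{-12}$. A further $\mathrm{const}/x^2$ samples estimate its mean within $x$, except with probability $2^{-12}$.

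**Correctness.** Call a round *successful* if three things hold for both $\sigma$ and $\tau$: the $k$ draws contain a witness, SH selects a leaf within $x$ of the extreme drawn mean, and the final estimate is within $x$. Since $(1-p(G))^k\le e^{-9}<2^{-12}$, a round fails with conditional probability at most $6\cdot2^{-12}<2^{-9}$.

Suppose a successful round rejects $\ell\in\sigma$, which lies in $B_j$. Then $\mu_\ell<v-x$. Also $v_j\ge v$, because $\sigma$ extends an optimal strategy of the smaller game. So the report of $B_j$ is inaccurate. If instead $\ell$ is not rejected, then $v\le\mu_\ell+3x\le V(G)+4x$. The same reasoning applies to $\tau$. Thus each successful round either discards an inaccurate report or records a value within $4x$ of $V(G)$.

Let $F$ count the failed rounds and the inaccurate reports together. There are at most $P+2M\le3M$ trials, and each fails with conditional probability at most $2^{-9}$. Hence
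$$\mathbb P(F\ge M/2)\le2^{3M}2^{-9M/2}\le e^{-M}\le e^{-L}.$$
Each report is discarded at most once. So at least $M-F$ correct values are recorded, and at most $F$ incorrect ones. If $F<M/2$, the median is correct.

**The partition and the cost.** SA uses at most $\mathrm{const}\cdot M(\max_jQ(B_j)+k)/x^2$ samples.

For a general tree, let $r=\max\{1,S(L)/L\}$. Call a bundle or a non-root node *heavy* if its complexity exceeds $r$, and *light* otherwise. Leaves are light, and so are descendants of light nodes. By the definition of $S(L)$, any family of disjoint heavy bundles has fewer than $L$ members. The lowest heavy nodes are disjoint, so the heavy nodes and the root together number at most $LD$.

At each of these nodes, scan its light children within $G$ and group them greedily into maximal light bundles. These bundles partition the leaves of $G$. At each node, pair the first bundle with the second, the third with the fourth, and so on. The unions of the pairs are heavy and disjoint, so there are fewer than $L$ pairs in total. Therefore $P\le2L+LD\le3LD$. Since $Lr\le S(L)+L$, Lemma 5(a) gives the stated cost.

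For Uniform$(b,D)$, take as bundles the single nodes of $G$ at depth $h=\min\{D,\max\{1,\lceil\log_bL\rceil\}\}$. Then $M\le bL$. If $h=D$, then $L\lambda^{D-h}=L$. Otherwise $L\le b^h\le bL$, and Lemma 4 gives
$$L\lambda^{D-h}\le b^h\lambda^{D-h}\le6S(bL)\le6bS(L).$$
Lemma 5(b) gives the stated cost. ∎

### C.3 Upper bounds in Theorems 1 and 3

Let $s=\lceil\log_2(\text{number of moves})\rceil$. There are at most $s$ splits at the root. In each split, the best remaining value drops by at most the sum of the two estimation errors.

Run SA with $x=\varepsilon/(8s)$ and with $L+\lceil\ln(2s)\rceil$ in place of $L$. If $k\ge9/p(G)$ in all the calls, then $\Delta_{J_T}\le\varepsilon$ with probability at least $1-e^{-L}$. Taking $k=9C$ costs at most $\mathrm{const}\cdot s^4\kappa_0H(L)/\varepsilon^2$. This proves the upper bound of Theorem 1.

For Theorem 3, take $k$ as large as the budget allows, and consider a Max strategy in $G$. At a Max node of value at most $V(G)$, the chosen child also has value at most $V(G)$. At a Min node of value at most $V(G)$, at least $m$ children do. So at least a fraction $(m/b)^{\lfloor D/2\rfloor}$ of the strategy's leaves are witnesses. For a Min strategy, the same argument below the best move of $G$ gives a fraction at least $b^{-1}(m/b)^{\lceil D/2\rceil-1}$. Hence $p(G)\ge b^{-1}(m/b)^{D/2}$. The stated budget allows $k\ge9/p(G)$, since $S(L)\le6\lambda n^\alpha L^{1-\alpha}$. ∎

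### C.4 Proofs of Theorem 2 and Corollary 2

By Proposition 1 with $k=9C$, we can estimate $V(G)$ within $x$, except with probability $e^{-L}$, from $\kappa_1H(L)/x^2$ samples, where $\kappa_1=\mathrm{const}\cdot\kappa_0$. Give each estimate at the root the budget $T'=T/(2s)$. For $i\ge0$, set
$$x_i=2^i\sqrt{\frac{2\kappa_1H(1)}{T'}},\qquad g_i=\frac{4^i}{(i+1)^2}\ge1,\qquad L_i=\max\{L:\ H(L)\le g_iH(1)\}.$$

For each $i$ with $x_i<1$, run the estimator with parameters $(x_i,L_i)$, and let $I_i$ be the closed interval of radius $x_i$ around its output. For the other $i$, let $I_i=[0,1]$. The total cost is at most $\sum_iT'/(2(i+1)^2)<T'$. Output a point of $\bigcap_{j\ge i}I_j$, for the least $i$ that makes this set nonempty.

If $V(G)\in I_j$ for all $j\ge i$, the error is at most $2x_i$. Since $g_{i+j}\ge g_ig_j$, we have $L_{i+j}\ge\lfloor g_j\rfloor L_i$. The numbers $\lfloor g_j\rfloor$ are $1,1,1,4,10,\dots$, so
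$$\mathbb P(\text{error}>2x_i)\le\sum_{j\ge0}e^{-\lfloor g_j\rfloor L_i}\le4e^{-L_i}.$$
Given an integer $L'\ge1$, take the least $i$ with $g_i\ge H(L')/H(1)$. Then $L_i\ge L'$. Because $H(L')/H(1)\le L'$, minimality gives $4^i\le\mathrm{const}\cdot\ln^2(2L')H(L')/H(1)$. Therefore
$$\mathbb P\Big(\text{error}>\mathrm{const}\cdot\ln(2L')\sqrt{\kappa_1H(L')/T'}\Big)\le4e^{-L'}.$$

Apply this with $L'=L+\lceil\ln(8s)\rceil$ to the at most $2s$ estimates. We have $H(L')\ln^2(2L')\le\mathrm{const}\cdot sH(L)\ln^2(2L)$. So, with probability at least $1-e^{-L}$,
$$\Delta_{J_T}\le\mathrm{const}\cdot\ln(2L)\sqrt{s^4\kappa_1H(L)/T}.$$
This proves Theorem 2.

By Lemma 2, $H(L)\le LH(1)\le\mathrm{const}\cdot LR$. Summing the tail bound over $L$ gives $\mathrm{SReg}_T\le\mathrm{const}\cdot\sqrt{\kappa R/T}$. For the lower bound, take $\varepsilon=\mathrm{const}\cdot\min\{1,\sqrt{R/T}\}$ with a small constant. Theorem 1 gives $T<N(\varepsilon,1/16)$, so every algorithm has simple regret at least $\varepsilon/16$ on some instance. Lemma 4 gives the uniform case. ∎

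## D Lower Bounds

Throughout this appendix, the noise is standard Gaussian, $\theta=1/2$ and $a=2\varepsilon\le1/6$.

### D.1 From noisy samples to noiseless queries

We encode a bit in two sibling leaves. Let $\beta=\theta-a$ if their parent belongs to Max, and $\beta=\theta+a$ if it belongs to Min. A *flat* pair has means $(\beta,\beta)$. A *spread* pair has means $(\beta+2a,\beta-2a)$ in uniformly random order. All these means lie in $[0,1]$.

For the parent's owner, the better leaf has mean $\theta+a$ in one of the two cases and $\theta-a$ in the other. We say that these cases encode 1 and 0, respectively.

**Lemma 7.** *Suppose some disjoint pairs encode unknown bits, and all other means are known. An algorithm taking at most $T$ samples can be simulated exactly by an algorithm that queries the bits. On every input, the number of queries is stochastically dominated by $\mathrm{Binomial}(T,2a^2)$.*

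*Proof.* Consider a history $h$ of $t$ samples from one pair. Subtract $\beta$ from each reward, and let $Y$ be the sum for the first leaf minus the sum for the second. With $q=e^{-2a^2}$, the likelihood ratio of spread to flat is
$$\Lambda(h)=\cosh(2aY)\,q^t\ \ge\ q^t .$$

Each pair starts *closed*. When a closed pair is sampled, with probability $q$ the simulator answers from the flat law and keeps the pair closed. Otherwise it queries the bit and *opens* the pair. An open flat pair answers from the flat law. An open spread pair, including one that has just opened, answers $y$ with density
$$\frac{\Lambda(h,y)-q^{t+1}}{\Lambda(h)-q^{t+1}}$$
relative to the flat law. This is nonnegative. It integrates to one because $\Lambda$ is a martingale under the flat law.

A flat pair clearly has the right law. For a spread pair, induction shows that the history $h$ has relative density $q^t$ jointly with being closed, and $\Lambda(h)-q^t$ jointly with being open. The sum is $\Lambda(h)$, as required. The density of the whole transcript is the product of these factors, the known densities of the other leaves, and the algorithm's own choices. So the simulation is exact. Each sample causes a query with conditional probability at most $1-q\le2a^2$. ∎

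### D.2 Lower bound in Theorem 1

Fix an algorithm with budget $T$ and $\varepsilon$-error probability at most $\delta$. Split the moves into two nonempty sets $G_1$ and $G_2$. In each construction below, all leaves of one set have mean $\theta$, and the other set $G$ has value $\theta+a$ or $\theta-a$. An $\varepsilon$-good move lies in $G$ exactly when $V(G)=\theta+a$. So the algorithm determines $V(G)$ with error at most $\delta$.

**The term $CL$.** One of the two sets, $G$, has a strategy with at least $C/2$ leaves. Suppose it is a Max strategy $\sigma$; for Min, reverse the signs. Give the leaves of $\sigma$ mean $\theta+a$ and the other leaves of $G$ mean $\theta-a$. Then $V(G)=\theta+a$.

Some $\ell\in\sigma$ is sampled at most $2T/C$ times in expectation. Lowering $\mu_\ell$ to $\theta-a$ makes $V(G)=\theta-a$, because Min can steer toward $\ell$ for as long as Max follows $\sigma$. The KL divergence between the two transcripts is at most $4a^2T/C$. The Bretagnolle–Huber inequality states that the two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Therefore
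$$T\ge\frac{C\ln(1/(4\delta))}{4a^2}\ge\mathrm{const}\cdot\frac{CL}{\varepsilon^2}.\tag{4}$$

**The term $S(L)$.** Let $k=\lfloor\log_4(1/(4\delta))\rfloor\ge1$. Then $\delta\le4^{-k}/4$ and $L\le6k$, so $S(L)\le6S(k)$. If $S(k)\le72k$, then (4) already proves the claim. Assume $S(k)>72k$.

Take a family of bundles attaining $S(k)$. Split any bundle $B$ of moves that meets both $G_1$ and $G_2$. A majority of nine runs reduces an error of $1/3$ to below $1/6$, so
$$R(B)\le9R(B\cap G_1)+9R(B\cap G_2).$$
Hence one of the two sets, $G$, contains at most $k$ disjoint bundles of total complexity at least $S(k)/18$. Discard those that are single leaves, and call the rest $B_1,\dots,B_{k'}$.

Within each $B_i$, group sibling leaves into pairs. If a parent has a leaf left over, give it mean 0 under Max and 1 under Min. The value of $B_i$ is now determined by a nonconstant Boolean function $F_i$ of the bits of its pairs. The original Boolean game $B_i$ is $F_i$ with each variable replaced by an AND or OR of two or three leaves. So $R(B_i)\le3R(F_i)$, and
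$$w:=\sum_iR(F_i)\ge\frac13\Big(\frac{S(k)}{18}-k\Big)\ge\frac{S(k)}{72}>k .$$

View $G$ as a read-once formula whose variables are the $B_i$ and the remaining leaves. Fix the means of the remaining leaves to 0 or 1 by the neutral rule. Then $V(G)$ is $\theta+a$ or $\theta-a$ according to the value of $g(F_1,\dots,F_{k'})$, where $g$ is a read-once formula containing all $k'$ variables.

Suppose that $2a^2T\le w/(16e)$. The simulator of Lemma 7 makes $w$ or more queries with probability at most
$$(2ea^2T/w)^w\le16^{-w}\le4^{-k}/4 .$$
Abort it before its $w$-th query. It then computes $g(F_1,\dots,F_{k'})$ with fewer than $w$ queries and error at most $4^{-k}/2$. This contradicts Lemma 3, since $k'\le k$. Hence $T\ge\mathrm{const}\cdot S(L)/\varepsilon^2$. Together with (4), this completes the proof. ∎

### D.3 Lower bound in Theorem 3

Let $G$ be the first $m$ moves, and give all leaves outside $G$ mean $\theta$. A leaf of $G$ has mean $\theta+a$ if its path takes one of the first $m$ children at every Max node, and mean $\theta-a$ otherwise. Every node has at least $m$ optimal children, and $V(G)=\theta+a$.

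For the alternative, choose a uniformly random set of $m$ children at each Min node, independently. Mark a node below the root if it lies in $G$ and every Min move on its path is in the chosen set. Give all marked leaves mean $\theta-a$.

A marked Max node has only marked children, and a marked Min node has $m$ marked children. So every marked node has value $\theta-a$ and at least $m$ optimal children. Unmarked subtrees are unchanged. At the root, the $b-m\ge m$ moves outside $G$ become optimal. Both instances therefore lie in the class, and they share no $\varepsilon$-good move.

Each leaf of $G$ is marked with probability $(m/b)^{\lfloor D/2\rfloor}$. So for some choice of the sets, the KL divergence from the first transcript law to the second is at most $2a^2T(m/b)^{\lfloor D/2\rfloor}$. The Bretagnolle–Huber inequality gives the claim. ∎

## E Proof of Theorem 4

Draw an infinite reward sequence for every leaf in advance. The choices at a node $v$ depend only on rewards that have passed through $v$. So the rewards on successive visits to $v$ are a function of the sequences below it. Let $\bar X_v(s)$ be the average of the first $s$ of these rewards, and let $n_j(s)$ count the visits to child $j$ among them. Let $d^-(v)$ and $d^+(v)$ be the largest numbers of Max nodes and of Min nodes, respectively, on a path from $v$ to a leaf.

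**Lemma 8.** *For every instance, node $v$ and $x>0$, there are $c_1,c_2>0$ such that for all $N\ge1$,*
$$\mathbb P\big(\exists s\ge N:\ \bar X_v(s)<V(v)-x\big)\le c_1\exp(-c_2\ln_{(d^-(v))}N),$$
$$\mathbb P\big(\exists s\ge N:\ \bar X_v(s)>V(v)+x\big)\le c_1\exp(-c_2\ln_{(d^+(v))}N).$$
*In particular, $\bar X_v(s)\to V(v)$ almost surely.*

*Proof.* We use induction on the height, and may assume that $N$ is large. For a leaf, apply Hoeffding's inequality and a union bound. By symmetry, let $v$ be a Max node, with $b$ children.

For the upper tail, suppose that every child has $\bar X_j(s')\le V(j)+x/2$ for all $s'\ge xN/(2b)$. Children with fewer visits contribute at most $xN/2$ reward in total. So $\bar X_v(s)\le V(v)+x$ for all $s\ge N$. The induction hypothesis bounds the probability that the supposition fails.

For the lower tail, let $j^*$ be an optimal child, and suppose that
$$\bar X_{j^*}(s')\ge V(v)-x/2\quad\text{for all }s'\ge c_v^2\ln\sqrt N.\tag{5}$$
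Since $d^-(j^*)\le d^-(v)-1$, the induction hypothesis shows that (5) fails with probability at most $c_1\exp(-c_2\ln_{(d^-(v))}N)$.

After $t\ge\sqrt N$ visits to $v$, the index of $j^*$ is at least $V(v)-x/2$. Indeed, either (5) applies or its bonus exceeds 1. Let $s\ge N$, and consider a child with $n_j=n_j(s)\ge\sqrt N+1$. When it was last chosen, its index was at least that of $j^*$, so
$$\bar X_j(n_j-1)\ge V(v)-\frac x2-c_v\sqrt{\frac{\ln s}{n_j-1}}.\tag{6}$$
Summing the rewards of these children, and using that rewards are nonnegative, gives
$$s\bar X_v(s)\ge s\big(V(v)-x/2\big)-b\big(\sqrt s+1+c_v\sqrt{s\ln s}\big).$$
For large $N$, this is at least $s(V(v)-x)$. ∎

**Part (a).** Let $x$ be the smallest positive gap among the $b$ moves. If there is none, the claim is trivial. The returned move has at least $T/b$ visits. If (5) holds at the root with $N=T$, then for large $T$, (6) gives
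$$\bar X_{J_T}(n_{J_T}-1)>V(\text{root})-3x/4 .$$
If $J_T$ is suboptimal, its average therefore exceeds its value by more than $x/4$ at some time $s\ge T/b-1$. By Lemma 8, this event and the failure of (5) both have probability at most $c_1\exp(-c_2\ln_{(d)}T)$.

**Part (b).** We first show that on any instance, a strictly suboptimal child $j$ of a node $v$ satisfies
$$\sup_s\frac{n_j(s)}{\ln(e+s)}<\infty\quad\text{almost surely}.\tag{7}$$
Let $v$ be a Max node, and let $\Delta>0$ be the gap of $j$. Every child is visited infinitely often. Otherwise its bonus would eventually exceed, by more than 1, the bonus of every child that is visited infinitely often. By Lemma 8, the averages of all children are then eventually within $\Delta/4$ of their values. From that point on, $j$ is chosen only if $c_v\sqrt{\ln(s)/n_j}\ge\Delta/2$. This proves (7). Min nodes are symmetric.

Choose a path on which one player owns $d$ nodes, and let $\ell$ be its leaf. Fix $0.6>z_1>\dots>z_d>0.2$. Every other leaf receives a Bernoulli mean that depends only on the node at which it leaves the path.

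- *If the player is Max,* use $z_i$ at the $i$-th Max node from the root, and $0.9$ at Min nodes. Set $\mu_\ell=0.8$, and let $\mu'$ agree with $\mu$ except that $\mu'_\ell=0$.
- *If the player is Min,* use $1-z_i$ at the $i$-th Min node, $0.35$ at the root, and $0.1$ at other Max nodes. Set $\mu_\ell=0.2$, and let $\mu'$ agree with $\mu$ except that $\mu'_\ell=1$.

In both cases, every move that is optimal under $\mu'$ has regret above $0.1$ under $\mu$. Moreover, under $\mu'$, the path takes a strictly suboptimal child at each of the player's $d$ nodes.

Run UCT on $\mu'$. Applying (7) at these $d$ nodes shows that the number of samples of $\ell$ by time $T$, divided by $\ln_{(d)}T$, is almost surely bounded. By (7) and Lemma 8, both recommendation rules eventually return moves that are optimal under $\mu'$. So there is a constant $K$ such that, for all large $T$, the following event $E_T$ has probability at least $1/2$: UCT samples $\ell$ at most $K\ln_{(d)}T$ times and returns a move that is optimal under $\mu'$.

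The rewards of $\ell$ are constant under $\mu'$, so $E_T$ depends only on the other leaves. Use the same sequences for those leaves under $\mu$. Independently of $E_T$, the first $\lceil K\ln_{(d)}T\rceil$ rewards of $\ell$ all equal $\mu'_\ell$ with probability $0.2^{\lceil K\ln_{(d)}T\rceil}$. When both events occur, the two runs coincide. Hence
$$\mathbb P_\mu(\Delta_{J_T}>0.1)\ge\tfrac12\cdot0.2^{\lceil K\ln_{(d)}T\rceil}.\qquad∎$$
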